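# Locating a Change-Point in High-dimensional Longitudinal Data with Arbitrary Temporal Covariance: log log log T Subjects Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study exact identification of a change in the mean from $p$-dimensional Gaussian measurements on $n$ subjects at $T$ times, with unknown and unrestricted temporal covariance. We ask whether additional subjects do anything besides reducing the variance, and show that they do. An estimator that sees only the average over subjects needs a signal-to-noise ratio of order $\log\log T$. We construct an estimator for which order $1+\beta^n\log\log T$ suffices, where $\beta<1$ is an absolute constant. Once $n\ge 60\log\log\log T$, its error exponent has the minimax order in every dimension and does not involve $T$. The exact exponent is obtained for scalar measurements, and the method is extended to several change-points.

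## 1. Introduction

Neuroimaging and genomic studies often follow a few subjects over a long period and record many variables at each visit. Different subjects can reasonably be treated as independent. The dependence within one subject's record is much harder to describe, since it need not be stationary or weak, and a few subjects do not allow it to be estimated.

Let $X_{it}\in\mathbb R^p$ be the measurement on subject $i=1,\dots,n$ at time $t=1,\dots,T$, with mean

$$\mu_t=\mu_1+\theta\, I(t>\tau),\qquad 1\le\tau<T,\qquad \delta=\|\theta\|>0. \tag{1.1}$$

Our goal is to find $\tau$ exactly. Zhong and Li (2016; see also Zhong, Li and Kokoszka, 2021) point out that replication over subjects makes this possible. Under weak temporal dependence, their Theorem 4 gives exact identification when

$$n\delta^2\big/\{v_{\max}\sqrt{T\log T}\}\to\infty, \tag{1.2}$$

where $v_{\max}=\max_t\max\{\mathrm{tr}^{1/2}(\Sigma_t^2),(n\theta'\Sigma_t\theta)^{1/2}\}$ and $\Sigma_t=\mathrm{Var}(X_{it})$. Their factor model, however, permits any temporal covariance. This raises a question about what replication provides. If nothing is known about the temporal covariance, are $n$ subjects worth more than one subject measured with $1/n$ of the variance?

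Exact identification has mostly been studied under restrictions on the dependence. Bai (2010) treated independent panels. Bhattacharjee, Banerjee and Michailidis (2019) allowed stationary linear errors with cross-sectional dependence. Reale, Price and Robertson (2026) found sharp minimax exponents for the probability of a wrong date under independent Gaussian noise. A factor $\log\log T$ appears in Liu, Gao and Samworth (2021) and Verzelen et al. (2023), but there it is the cost of detecting a change and is compared with the signal accumulated over time. Under arbitrary dependence, a union bound along a binary search shows that a signal-to-noise ratio of order $\log\log T$ per time point suffices. We regard this elementary bound as the benchmark.

We establish three results for Gaussian data. First, the benchmark cannot be improved by any estimator based on the average over subjects. Second, the individual records do improve it: the coefficient of $\log\log T$ decreases at least geometrically in $n$, with the signal-to-noise ratio held fixed. Finally, when $n\ge60\log\log\log T$ and the spatial covariance is constant, the factor $\sqrt{T\log T}$ can be deleted from (1.2) with no condition on the temporal dependence. The resulting requirement is minimax optimal.

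Section 2 constructs the estimator and bounds its error. Section 3 contains the lower bounds, Section 4 treats several change-points, and Section 5 discusses what remains open. Proofs are in the Appendix.

## 2. Change-point Identification

### 2.1. Model and Screening Statistic

We use the factor model of Zhong and Li (2016) with Gaussian factors:

$$X_{it}=\mu_t+\Gamma_tZ_i, \tag{2.1}$$

where the $Z_i$ are independent standard normal vectors of any finite dimension and the matrices $\Gamma_t$ are unknown. We impose one condition.

**(C)** There is a nonzero matrix $\Sigma$ such that $\Sigma_t=\Gamma_t\Gamma_t'\preceq\Sigma$ for all $t$.

The matrix $\Sigma$ need not be known, and no further condition is placed on the cross-covariances $\Gamma_s\Gamma_t'$. Define the signal-to-noise ratio

$$\Lambda=\min\Big\{\frac{n\delta^2}{\|\Sigma\|},\ \frac{n^2\delta^4}{\mathrm{tr}(\Sigma^2)}\Big\},$$

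where $\|\Sigma\|$ is the spectral norm. For $p=1$ we write $\Sigma=\sigma^2$, and $\Lambda=n\delta^2/\sigma^2$ whenever this ratio is at least one. Throughout, $T\ge16$. The letters $c,C$ denote positive absolute constants, and $C_m$ denotes a constant depending only on $m$.

The estimator repeatedly shortens a list of candidates. For $y_0,\dots,y_N\in\mathbb R^m$, the score of the gap between $k$ and $k+1$ is

$$D_k=\min_{0\le u\le k<v\le N}\Big\|\max_{u\le l\le k}y_l-\max_{k<l\le v}y_l\Big\|_\infty , \tag{2.2}$$

with maxima taken coordinatewise. A gap scores highly if every running maximum to its left differs from every running maximum to its right.

**Proposition 1.** *Let $y_l=e_l+aI(l>k_0)$ for $0\le l\le N$, where $0\le k_0<N$, the $e_l$ are fixed vectors with $\|e_l\|_\infty\le B$, and $a$ is uniform on $[0,A]^m$ or on $[-A,0]^m$. For an integer $H\ge2$, put $\rho=m(2B+A)/(H-1)$. Then*

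*(i) for every value of $a$, fewer than $2^H$ scores exceed $\rho$;*

*(ii) $\mathrm P(D_{k_0}\le\rho)\le H^2\{8m(1+2B/A)/H\}^m$.*

Part (i) is a quantitative relative of the theorem of Young (1908) that the left and right upper limits of an arbitrary function agree outside a countable set. Neither bound involves $N$. For Gaussian noise with bounded variances, $B$ is at most of order $\sqrt{\log N}$ under any dependence. One round can therefore shorten a list of size $2^{H^{3/2}}$ to size $2^H$ and retain the true gap.

### 2.2. The Estimator and Its Error Probability

Proposition 1 needs a random jump, which we create by rotating the subjects. Orthogonal rotations were used by Dharamshi et al. (2024) to split Gaussian data with unknown covariance.

First let $p=1$. Choose $\epsilon\in(0,1/2]$ and integers $m\ge12$, $h\ge2$, $R\ge0$ such that

$$mR<n,\qquad h^{(3/2)^R}\ge\log_2T. \tag{2.3}$$

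Put $h_0=h$ and $h_r=\lceil h_{r-1}^{3/2}\rceil$.

1. *Rotation.* For $r\le R$ and $j\le m$, draw independent $U_{rj}$ uniform on $[0,1]$ and set $w_{rj}=\epsilon U_{rj}/(r\sqrt{2m})$. Set $w_0=(1-\sum w_{rj}^2)^{1/2}$, so that $w_0^2\ge1-\epsilon^2$. Pad these weights with zeros to obtain a unit vector $w\in\mathbb R^n$. Apply to the subject index the reflection taking $n^{-1/2}(1,\dots,1)'$ to $w$, or the identity if these vectors coincide. Let $Y^{(0)}$ and $Y^{(r,j)}$ be the transformed series corresponding to $w_0$ and $w_{rj}$.

2. *Screening.* Start from $S_R=\{1,\dots,T-1\}$. For $r=R,\dots,1$, write $S_r=\{s_0<\dots<s_{N-1}\}$ and $s_N=T$. Compute (2.2) from $y_l=(Y^{(r,j)}_{s_l})_{j\le m}$, and give $s_k$ the score $D_k$. Let $S_{r-1}$ consist of the $\min(N,2^{h_{r-1}})$ candidates with the highest scores, breaking ties by time order.

3. *Bisection.* Split $S_0$ into lower and upper parts whose sizes differ by at most one, and let $s$ be the first member of the upper part. Keep the lower part if $|Y^{(0)}_s-Y^{(0)}_T|<|Y^{(0)}_s-Y^{(0)}_1|$, and the upper part otherwise. Repeat until one candidate $\hat\tau$ remains.

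**Proposition 2.** *Assume (1.1), (2.1), (2.3) and (C), with $p=1$ and $\epsilon^2n\delta^2\ge\sigma^2$. There is a constant $K_m\ge1$, depending only on $m$, such that*

$$\mathrm P(\hat\tau\ne\tau)\le K_m h^{2-m/4}+h\exp\Big\{-\frac{(1-\epsilon^2)n\delta^2}{32\sigma^2}\Big\}.$$

For general $p$ and $n\ge2$, put $n_1=\lfloor n/2\rfloor$, $n_2=n-n_1$ and

$$\hat\theta=n_1^{-1}\sum_{i\le n_1}(X_{iT}-X_{i1}).$$

Given $\alpha\in(0,1/2]$, apply Steps 1–3 to the $n_2$ scalar series $\hat\theta'X_{it}$, $i>n_1$, with

$$m=12,\quad \epsilon=\tfrac12,\quad R=\lfloor (n_2-1)/12\rfloor,\quad h=\big\lceil\max\{3K_{12}/\alpha,\ (\log_2T)^{(2/3)^R}\}\big\rceil .$$

Call the result $\hat\tau_\alpha$. Its only inputs are the data and $\alpha$.

**Theorem 1.** *Assume (1.1), (2.1), (C) and $n\ge2$, and let $\beta=(2/3)^{1/24}$. There is an absolute constant $C$ such that $\mathrm P(\hat\tau_\alpha\ne\tau)\le\alpha$ whenever*

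$$\Lambda\ge C\{\log(1/\alpha)+\beta^n\log\log T\}.$$

The term $\beta^n\log\log T$ is at most one when $n\ge60\log\log\log T$. To compare with (1.2), suppose that $\Sigma_t=\Sigma$ and put $\lambda=n\delta^2/v_{\max}$. Since $\theta'\Sigma\theta/\delta^2\le\|\Sigma\|\le\mathrm{tr}^{1/2}(\Sigma^2)$, we have $\min(\lambda,\lambda^2)\le\Lambda\le\lambda^2$. Thus, for such $n$ and with $\alpha\to0$ slowly, $n\delta^2/v_{\max}\to\infty$ suffices for exact identification. The change-point may also lie arbitrarily near either end of the record.

## 3. Optimality and the Cost of Averaging

Fix $n,T,\delta$ and $\Sigma$, and define

$$\mathcal R=\inf_{\hat\tau}\ \sup\ \mathrm P(\hat\tau\ne\tau).$$

The supremum is over all distributions satisfying (1.1), (2.1) and (C), and randomized estimators are allowed. Define $\bar{\mathcal R}$ in the same way for estimators that use the data only through the averages $\bar X_t=n^{-1}\sum_iX_{it}$.

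**Theorem 2.** *(i) If $n\ge\max\{2,60\log\log\log T\}$, then for every $p$ and $\Sigma$,*

$$\tfrac14e^{-\Lambda/2}\le\mathcal R\le Ce^{-c\Lambda}.$$

*The lower bound holds for every $n$.*

*(ii) If $p=1$, $\Lambda\to\infty$ and $n/\log\log\log T\to\infty$, then $\log\mathcal R=-\{1+o(1)\}\Lambda/32$.*

Both lower bounds come from two adjacent candidates. In the setting of (ii), searching the whole record therefore has the same error exponent as choosing between two dates. For the averages the situation is different.

**Theorem 3.** *Let $p=1$ and $T\to\infty$, with $n\ge1$ arbitrary.*

*(i) If $n\delta^2/\sigma^2\le(\log\log T)/100$, then $\bar{\mathcal R}\to1$. This remains true if $\tau$ is known to lie within $2T^{1/3}$ of $T/2$.*

*(ii) If $n\delta^2/\sigma^2\ge33\log\log T$, then $\bar{\mathcal R}\to0$.*

These theorems answer the question in the Introduction. Suppose that $p=1$, $n\ge60\log\log\log T$, and $\Lambda$ diverges more slowly than $\log\log T$. Then $\mathcal R\to0$, whereas $\bar{\mathcal R}\to1$. The difference comes entirely from the residuals $X_{it}-\bar X_t$, although they are independent of the averages and their distribution does not involve the means.

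The penalty in Theorem 3 is due to not knowing the covariance. If it were known, we could take any large $n'$ and simulate independent noise records $\xi_1^*,\dots,\xi_{n'}^*$ with $n'/n$ times that covariance. The records $\bar X+\xi_i^*-\bar\xi^*$ are independent, satisfy (2.1), and have the same $\Lambda$. Theorem 2(i) then gives error $Ce^{-c\Lambda}$ from the averages alone.

## 4. An Extension to Multiple Change-points

Suppose that the mean changes at an unknown set $\mathbb S$ of times. Let $1=t_0<\dots<t_G=T$ be a grid such that each $[t_{g-1},t_g)$ contains at most one member of $\mathbb S$. If the changes are separated by a fixed fraction of $T$, as in Zhong and Li (2016), a sufficiently fine regular grid with fixed $G$ has this property.

For each segment $[t_{g-1},t_g]$, compute $\hat\theta$ from its endpoints. Apply the two-sided level-$\alpha$ $t$-test to $\hat\theta'(X_{it_g}-X_{it_{g-1}})$, $i>n_1$. If it rejects, compute $\hat\tau_\alpha$ on that segment, using the tuning for length $T$. Collect the results in $\hat{\mathbb S}$.

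**Theorem 4.** *Assume (2.1), (C) and $n\ge\max\{4,60\log\log\log T\}$, and define $\Lambda$ using the smallest jump. If $G$ and $\alpha$ are fixed and $\Lambda\to\infty$, then $\limsup\mathrm P(\hat{\mathbb S}\ne\mathbb S)\le G\alpha$.*

Letting $\alpha\to0$ sufficiently slowly gives exact recovery of $\mathbb S$.

## 5. Discussion

With unrestricted temporal covariance, replication both reduces the variance and removes the cost of not knowing the dependence. The second effect needs at most order $\log\log\log T$ subjects.

Three limitations should be stated. First, one subject is not enough by Theorem 3, but we do not know whether some fixed number is. Our argument needs $m$ fresh series in each round, because the noise already used for screening may be unusually large on the surviving list. Second, the rotation relies on normality, which Zhong and Li (2016) do not assume. Finally, the constant $K_{12}$ from our proof is very large. At realistic values of $T$ the screening discards nothing, and the estimator reduces to projection and bisection. The improvement over $\log\log T$ is a statement about the information in the data, and we claim no numerical gain from it.

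## Appendix: Technical Details

### A.1. Proof of Proposition 1

(i) Each coordinate of $y$ has range at most $2B+A$. Replace $y_{lj}$ by $\lfloor(y_{lj}-\min_{l'}y_{l'j})/\rho\rfloor$. This rounding commutes with maxima. Define the *height* of an interval of indices as the sum over $j$ of its rounded maxima. It is an integer between $0$ and $H-1$.

Call the gap between $k$ and $k+1$ *large* if $D_k>\rho$. A large gap inside an interval splits it into two parts whose rounded maximum vectors differ. At least one part therefore has smaller height than the whole interval.

Let $F(\eta)$ be the greatest number of large gaps inside an interval of height at most $\eta$, taken to be zero if there is no such interval. Then $F(0)=0$. In an interval of height at most $\eta$, consider the large gaps whose left part has smaller height than the interval. All but the rightmost lie inside the left part of the rightmost, so there are at most $F(\eta-1)+1$ of them. The same holds for right parts. Hence $F(\eta)\le2F(\eta-1)+2$, and $F(H-1)\le2^H-2$.

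(ii) Put $M_u^-=\max_{u\le l\le k_0}e_l$ and $M_v^+=\max_{k_0<l\le v}e_l$, so that

$$D_{k_0}=\min_{u,v}\|M_u^--M_v^+-a\|_\infty .$$

The integer vectors $\lfloor(M_v^++B)/\rho\rfloor$ are coordinatewise nondecreasing in $v$, and their coordinate sums lie in $\{0,\dots,H-1\}$. They therefore take at most $H$ values. Thus the $M_v^+$ are covered by $H$ cubes of side $\rho$, and so are the $M_u^-$.

The event $D_{k_0}\le\rho$ now forces $a$ into one of $H^2$ fixed cubes of side $4\rho$. Its probability is at most $H^2(4\rho/A)^m$, and the claim follows from $H-1\ge H/2$. ∎

### A.2. Proof of Proposition 2

Write $Y_t^{(r,j)}=\sqrt n\,w_{rj}\mu_t+e_t^{(r,j)}$, and similarly for $Y^{(0)}$. Given the uniform variables, orthogonal invariance shows that the noise records are independent, each with the law of $(\Gamma_tZ_1)_{t\le T}$. This conditional law is always the same, so the noise records are also independent of the uniform variables.

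*Screening.* By (2.3) and the construction, $|S_r|\le2^{h_r}$ for every $r$. Condition on the uniform variables and noise records of rounds $R,\dots,r+1$. They determine $S_r$. Suppose that $\tau\in S_r$, and let

$$B=\max\{|e^{(r,j)}_s|:\ j\le m,\ s\in S_r\cup\{T\}\}.$$

This maximum involves at most $m(2^{h_r}+1)$ centered normal variables with variances at most $\sigma^2$. Integrating the union bound gives $\mathrm EB^m\le C_m\sigma^mh_r^{m/2}$.

Now condition also on the noise of round $r$. Adding a constant to a series does not affect the scores. Proposition 1 therefore applies with

$$H=h_{r-1},\qquad A=\frac{\epsilon\sqrt n\,\delta}{r\sqrt{2m}}\ge\frac{\sigma}{r\sqrt{2m}}.$$

By part (i), $\tau$ is retained if its score exceeds $\rho$. Averaging part (ii) over the noise and using $h_r\le2H^{3/2}$ gives

$$\mathrm P(\tau\in S_r\setminus S_{r-1})\le C_mH^{2-m}r^mh_r^{m/2}\le C_mr^mh_{r-1}^{2-m/4}.$$

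We have $h_{r-1}\ge h\,2^{(3/2)^{r-1}-1}$ and $2-m/4\le-1$. The sum over $r$ is therefore at most $K_mh^{2-m/4}$.

*Bisection.* Condition on $w_0$ and on $S_0\ni\tau$, both of which are independent of $e^{(0)}$. A search that makes no mistake visits a fixed sequence of at most $h$ times $s$. The decision at $s$ is determined by the sign of

$$(Y^{(0)}_T-Y^{(0)}_1)(2Y^{(0)}_s-Y^{(0)}_1-Y^{(0)}_T).$$

Put $b=\sqrt n\,w_0\theta$. The first factor has mean $b$. The second has mean $b$ if $s>\tau$ and $-b$ otherwise. Both have standard deviation at most $4\sigma$. The decision is thus wrong with probability at most $2\Phi\{-|b|/(4\sigma)\}\le\exp\{-b^2/(32\sigma^2)\}$, where $\Phi$ is the standard normal distribution function. A union bound completes the proof. ∎

### A.3. Proof of Theorem 1

The vector $\eta=\hat\theta-\theta$ is centered normal with covariance at most $4\Sigma/n_1\preceq12\Sigma/n$. Hence

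$$\mathrm P(\hat\theta'\theta<\delta^2/2)\le\exp\{-n\delta^2/(96\|\Sigma\|)\}\le e^{-\Lambda/96}.$$

By Gaussian concentration for Lipschitz functions, with probability at least $1-e^{-\Lambda/2}$,

$$\|\Sigma^{1/2}\eta\|\le\{12\,\mathrm{tr}(\Sigma^2)/n\}^{1/2}+(12\Lambda/n)^{1/2}\|\Sigma\|.$$

Put $v=\delta^2(n/\Lambda)^{1/2}$. By the definition of $\Lambda$, each term on the right is at most $\sqrt{12}\,v$, and $\|\Sigma^{1/2}\theta\|\le v$. Outside an event of probability at most $2e^{-\Lambda/96}$, we therefore have

$$\max_t\hat\theta'\Sigma_t\hat\theta\le64v^2,\qquad \frac{n_2(\hat\theta'\theta)^2}{64v^2}\ge\frac{\Lambda}{512}. \tag{A.1}$$

Take $C$ large enough that $\Lambda\ge2048$. The tuning satisfies (2.3) with $n_2$ in place of $n$. Applying Proposition 2 conditionally on $\hat\theta$ gives

$$\mathrm P(\hat\tau_\alpha\ne\tau)\le2e^{-\Lambda/96}+\alpha/3+he^{-c\Lambda}.$$

Since $R\ge n/24-1$, we have $(2/3)^R\le\frac32\beta^n$. Thus $\log h$ is at most an absolute multiple of $\log(1/\alpha)+\beta^n\log\log T$. For large $C$, the first and third terms are each at most $\alpha/3$. ∎

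### A.4. Proof of Theorem 2

(i) For the upper bound, take $\alpha=\exp(1-\Lambda/C)$ in Theorem 1 if this is at most $1/2$. Otherwise $\Lambda$ is bounded and the claim is trivial.

For the lower bound, fix $1<t_0<T$ and compare $\tau=t_0-1$ with $\tau=t_0$. Take $\mu_1=-\theta/2$. Give each subject three independent $N(0,\Sigma)$ noise vectors: one shared by all $t<t_0$, one for $t_0$, and one shared by all $t>t_0$. The Bretagnolle–Huber inequality (Tsybakov, 2009, Theorem 2.2) states that two hypotheses at Kullback–Leibler divergence $\mathrm{KL}$ cannot be tested with maximal error below $e^{-\mathrm{KL}}/4$. If $\theta$ is a leading eigenvector of $\Sigma$ with length $\delta$, then $\mathrm{KL}=n\delta^2/(2\|\Sigma\|)$.

Alternatively, work in an eigenbasis of $\Sigma$ with eigenvalues $\lambda_k$. Let $\theta_k=\pm\delta\lambda_k/\mathrm{tr}^{1/2}(\Sigma^2)$, with independent fair signs. For $\lambda_k>0$, put $b_k=\sqrt n|\theta_k|/(2\sqrt{\lambda_k})$. The three standardized averages $W_1,W_2,W_3$ in coordinate $k$ are sufficient. Relative to the standard normal law, their densities under the two hypotheses are

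$$e^{-3b_k^2/2}\cosh\{b_k(W_3-W_1\pm W_2)\}.$$

The divergence in this coordinate is $\psi(3b_k^2)-\psi(b_k^2)$, where $\psi(x)=\mathrm E\log\cosh(x+\sqrt3b_kZ)$ and $Z\sim N(0,1)$. Since $\psi$ is even and $\psi''\le1$, this is at most $4b_k^4$. Summing over $k$ gives $\mathrm{KL}\le n^2\delta^4/\{4\,\mathrm{tr}(\Sigma^2)\}$. One of the two choices of $\theta$ thus has $\mathrm{KL}\le\Lambda/2$.

(ii) Fix $\epsilon\in(0,1/2]$ and an integer $m$ with $\epsilon(m/4-2)\ge1$. Apply Proposition 2 to all $n$ subjects, with $R=\lfloor(n-1)/m\rfloor$ and $h=\lceil e^{\epsilon\Lambda/32}\rceil$. Its conditions eventually hold, and

$$\mathcal R\le K_me^{-\Lambda/32}+2e^{-(1-\epsilon-\epsilon^2)\Lambda/32}.$$

For the converse, let $f_t=1-2I(t=t_0)$ and take the noise $\sigma f_tZ_i$ with scalar $Z_i$. The mean sequences $\delta/2+\delta I(t>t_0)$ and $\delta I(t\ge t_0)$ have different change-points, and their difference is $\delta f_t/2$. Distinguishing them amounts to testing $N(0,\sigma^2)$ against $N(\delta/2,\sigma^2)$ from $n$ observations. Thus $\mathcal R\ge\Phi(-\sqrt\Lambda/4)$. Since $\epsilon$ was arbitrary, the claim follows. ∎

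### A.5. Proof of Theorem 3

For (ii), apply the bisection step to $\bar X$ with all $T-1$ candidates. As in A.2, its error is at most $\lceil\log_2T\rceil\exp\{-n\delta^2/(32\sigma^2)\}$.

For (i), the series $\sqrt n\bar X/\sigma$ can have any Gaussian noise with variances at most one. Define $a>0$ by $4a^2=(\log\log T)/100$. It suffices to construct a prior on such laws, with jump $2a$, under which the success probability of every estimator tends to zero uniformly. Smaller jumps follow by multiplying the series by a constant less than one.

The prior surrounds the change with nested decoys. At some level of the nesting, the noise nearly cancels the jump, and the true block becomes indistinguishable from the decoys. Hiding a path in a tree goes back at least to Arias-Castro et al. (2008). The dyadic noise that conceals the remaining part of the jump is the tree mechanism of Dwork et al. (2010) and Chan, Shi and Song (2011).

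*Construction.* Put

$$J=\lfloor(\tfrac13\log_2T)^{1/12}\rfloor,\quad K=J^8,\quad L=JK,\quad d=J^3,\quad N=2^d,\quad\rho=J^{-7}.$$

Write each level $\ell\in\{1,\dots,L\}$ as $\ell=(j-1)K+k$ with $1\le k\le K$, and call $j$ its *stage*. For $g\in\mathbb R^J$, put $c_\ell(g)=kg_j/K$.

We recursively define a random vector $V_\ell(x,g)$ of length $2N^\ell$ with one marked position. Let $V_0(x,g)=(-x,x)$, with the first position marked. For $\ell\ge1$ in stage $j$, draw the following independently:

- an index $b$, uniform on $\{1,\dots,N\}$;
- independent variables $\omega_1,\dots,\omega_N$ with law $N(0,\rho^2/J^2)$;
- the vector with entries $\zeta_i=\rho\sqrt J\sum_{I\ni i}Z_I$, where $I$ ranges over the dyadic subintervals of $\{1,\dots,N\}$ and the $Z_I$ are independent standard normal;
- for each $i\ne b$, a vector $g^{(i)}$ obtained by replacing the first $j-1$ coordinates of $g$ with fresh independent $N(0,1/(16J))$ variables.

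Set $g^{(b)}=g$ and

$$x_b=x+\omega_b,\qquad x_i=c_\ell(g)+\omega_i\ \ (i\ne b),\qquad z_i=\zeta_i+\{x-c_\ell(g)\}\,\mathrm{sgn}(i-b),$$

where $\mathrm{sgn}(0)=0$. Using fresh randomness for each $i$, generate the block $V_{\ell-1}(x_i,g^{(i)})$ and add $z_i$ to all its entries. The vector $V_\ell(x,g)$ is the concatenation of these $N$ blocks, and it inherits the mark of block $b$.

Finally, let $V=V_L(a,g)$, where $g_1,\dots,g_J$ are independent $N(0,1/16)$. Its length is $2^{1+J^{12}}\le2T^{1/3}$. Place $V$ at the center of the record, with the constant $-a$ before it and $a$ after it. Let $\tau$ be the marked position.

*Step 1: the prior is supported on the model.* Condition on all the indices $b$ in the recursion. They determine $\tau$, and $V$ becomes an affine function of independent centered normal variables. Setting these variables to zero shows, by induction on $\ell$, that the mean is $-a$ up to $\tau$ and $a$ afterwards.

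To bound the variance of an entry, follow the nested blocks containing it. Let $\ell_1>\dots>\ell_r$ be the levels at which this path enters a block other than $b$. Let $c^{(s)}$ be the value of $c_{\ell_s}$ used there. Unwinding the recursion expresses the entry as

$$\pm(a-c^{(1)})\pm(c^{(1)}-c^{(2)})\pm\dots\pm(c^{(r-1)}-c^{(r)})\pm c^{(r)}+E, \tag{A.2}$$

with nonrandom signs, or as $\pm a+E$ if $r=0$. Here $E$ is the sum of one variable $\pm\omega_i$ and one variable $\zeta_i$ from each level. It is independent of the $c^{(s)}$, and

$$\mathrm{Var}(E)=L\rho^2\{J^{-2}+J(d+1)\}=O(1/J).$$

Along the path, the $j$th coordinate of the vector argument does not change during stage $j$. Call its value $G_j$. The $G_j$ are independent. In the sequence $a,c^{(1)},\dots,c^{(r)},0$, the coefficient of $G_j$ starts at zero, rises at most once to a value at most one, and then decreases to zero. Its coefficient in (A.2) is therefore at most $2$ in absolute value.

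Among the $G_j$ that occur in (A.2), the one from the stage of $\ell_1$ has variance $1/16$. All the others have been replaced along the path and have variance $1/(16J)$. The entry thus has variance at most $\frac14+\frac14+O(1/J)$, which is below one for large $T$.

*Step 2: the jump is nearly cancelled at some level.* Along the marked path, $V_\ell$ is called with arguments $(x^\ell,g)$. Here $x^L=a$, and the increments of $x^\ell$ are independent $N(0,\rho^2/J^2)$. Let $\ell^*$ be the largest $\ell\ge1$ such that

$$|x^\ell-c_\ell(g)|\le\rho,$$

if there is one.

With probability tending to one, all increments are at most $\rho$ in absolute value and $\max_\ell|x^\ell-a|\le1$. Indeed, a union bound and Kolmogorov's inequality bound the two failure probabilities by $2Le^{-J^2/2}$ and $J^{-7}$. Moreover, $32a^2=\{0.96+o(1)\}\log J$, so

$$\mathrm P(2a\le g_j\le J)=\Phi(-8a)-\Phi(-4J)=J^{-0.96+o(1)}.$$

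Hence some $g_j$ lies in $[2a,J]$ with probability tending to one.

On these events, and for large $T$, the difference $x^\ell-c_\ell(g)$ in that stage is positive at $k=1$ and negative at $k=K$. It changes by at most $\rho+J/K=2\rho$ between consecutive levels, so it enters $[-\rho,\rho]$. Therefore $\ell^*$ exists with probability tending to one.

*Step 3: the true block at level $\ell^*$ cannot be identified.* Fix $\ell$ in stage $j$. Let $\mathscr F_\ell$ be generated by $g_j,\dots,g_J$ and by all variables drawn in the recursion outside the marked call of $V_\ell$. Every block leaving the marked path above level $\ell$ has had at least the first $j-1$ coordinates of its vector argument replaced. Consequently $\mathscr F_\ell$ determines:

- all entries outside the marked call of $V_\ell$;
- the position of that call and the total constant added to it;
- $x^\ell$, $c_\ell(g)$ and the event $\{\ell^*=\ell\}$.

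The variables $g_1,\dots,g_{j-1}$, and those drawn inside the call, are independent of $\mathscr F_\ell$.

Condition on $\mathscr F_\ell$, on the event $\{\ell^*=\ell\}$. In the notation of the marked call, put

$$W=\big(z_i,\ x_i,\ g^{(i)}_1,\dots,g^{(i)}_{j-1}\big)_{i\le N}.$$

The index $b$ is uniform, and the data are generated from $W$ by a mechanism that does not involve $b$. Let $P_b$ be the law of $W$ given $b$. Let $Q$ be the law in which $z=\zeta$ and all $N$ pairs $(x_i,g^{(i)})$ follow the rule for $i\ne b$. These laws differ in three independent components.

First, $\mathrm{sgn}(\cdot-b)$ is a signed sum of the indicators of $d$ dyadic intervals, namely the siblings of the proper dyadic intervals containing $b$. The shift in $z$ is therefore produced by shifting $d$ of the $Z_I$ by at most $J^{-1/2}$ each. This contributes at most $d/(2J)=J^2/2$ to the divergence. Second, the mean of $x_b$ is shifted by at most $\rho$, which contributes at most $J^2/2$. Third, each of the $j-1$ coordinates of $g^{(b)}$ has its variance multiplied by $J$. Together they contribute $(j-1)(J-1-\log J)/2\le J^2/2$.

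Thus $\mathrm{KL}(P_b\,\|\,Q)\le3J^2/2$ for every $b$. By Fano's inequality, any guess of $b$ is correct with conditional probability at most

$$\frac{3J^2/2+\log2}{\log N}\le\frac3J .$$

Given $\mathscr F_\ell$, a correct estimate of $\tau$ determines $b$. Summing over $\ell$, every estimator satisfies

$$\mathrm P(\hat\tau=\tau)\le\mathrm P(\ell^*\text{ does not exist})+3/J\to0 .\qquad∎$$

### A.6. Proof of Theorem 4

Consider one segment and condition on its $\hat\theta$. The projected differences are independent and identically distributed normal variables. If the segment has no change, their mean is zero, and the test rejects with probability at most $\alpha$. We adopt the convention that it does not reject when all the differences vanish.

If the segment has a change, (A.1) holds with probability tending to one. The squared noncentrality of the test is then at least $\Lambda/2048$. The critical value is bounded uniformly in $n_2\ge2$, and the sample variance is unbiased, so the power tends to one. The proof of Theorem 1 applies unchanged to a record shorter than $T$, and bounds the probability of a wrong location by $\alpha$. Each of the $G$ segments therefore contributes at most $\alpha+o(1)$. ∎
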